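\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,natbib}
\usepackage[ruled]{algorithm2e}
\newtheorem{thm}{Theorem}[section]
\newtheorem{defi}{Definition}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{ass}{Assumption}[section]
\newtheorem{lem}{Lemma}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\Ot}{\tilde{\mathcal{O}}}
\newcommand{\Adv}{\mathrm{Adv}}
\newcommand{\eop}{\hfill$\square$\par\medskip}

\title{Byzantine-robust distributed learning at the optimal rate in polynomial time: a $\sqrt p$ threshold for the local sample size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When $m$ workers hold $n$ observations each and a fraction $\alpha$ of them is Byzantine, a $p$-dimensional parameter can at best be estimated at the rate $\alpha/\sqrt n+\sqrt{p/(nm)}$. The standard polynomial-time methods lose a factor $\sqrt p$ or a factor $\alpha^{-1/2}$ in the first term. We show that the local sample size governs this loss, with a threshold at $n\asymp\sqrt p$. For strongly convex problems with non-smooth penalties and sub-Gaussian gradients of unknown covariance, we give a polynomial-time surrogate likelihood algorithm that attains the optimal rate whenever $n\gtrsim\sqrt p$, up to logarithms and an additive $n^{-3/2}$. Below the threshold, we prove that low-degree polynomials fail even with access to all the raw data. The two bounds match for all $m\le p^2$, also as a function of the number of linear gradient summaries that a worker transmits. For logistic regression with an arbitrarily conditioned design and a small constant Byzantine fraction, consistency is statistically possible once $mn\gg p$, whereas the computational threshold is $mn^2\asymp p^2$.
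\end{abstract}

\section{Introduction}

Large data sets are often spread over many devices, each holding far fewer observations than the model has parameters. A learning method for such a system should be accurate, transmit little, run in reasonable time, and survive devices that fail or lie. This paper determines how far these requirements are compatible.

Without failures, a good answer is the communication-efficient surrogate likelihood (CSL) of \citet{JLY} and \citet{WKSZ}; see also \citet{SSZ} and \citet{FGW}. The workers supply gradients, and the master's own sample supplies curvature.

Suppose now that a fraction $\alpha$ of the $m$ workers is Byzantine. \citet{Yin} showed that, with $n$ observations per worker in dimension $p$, no method has error of smaller order than
\begin{equation}\label{minimax}
\frac{\alpha}{\sqrt n}+\sqrt{\frac{p}{nm}},
\end{equation}
even for Gaussian data. \citet{Zhou} combined CSL with the coordinate-wise median and trimmed mean. Their target was the rate \eqref{minimax} plus $1/n$, under a bound on the operator norm of the gradient covariance, and they pointed to trade-offs among statistical efficiency, computation and robustness.

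The median does not deliver that rate when $p$ grows. The bound of \citet{Yin} used in their proof involves the trace of the covariance. Indeed, with standard Gaussian noise, Byzantine workers who send huge values move every coordinate by order $\alpha/\sqrt n$, so the error is of order $\alpha\sqrt{p/n}$. Spectral filters remove the factor $\sqrt p$ but replace $\alpha$ by $\sqrt\alpha$ \citep{Zhu}. This is optimal if only second moments are bounded, but not for light tails. The obstacle is that the gradient covariance is unknown. If the local gradients are treated as $m$ data points, known efficient estimators beat $\sqrt\alpha$ only when $m\gg\alpha^2p^2$, and there is evidence that this is necessary \citep{DKoS,DHPTb}.

In this paper we use the fact that a worker holds a sample and not a single point. Besides its gradient, each worker sends $K\le n/2$ \emph{contrasts}, which are differences of gradients on disjoint parts of its sample. For sub-Gaussian gradients, $K\ge1$ and $m\le p^2$, we obtain in polynomial time the error
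\begin{equation}\label{rate}
\Ot\left(\frac{\alpha}{\sqrt n}+\sqrt{\frac{p}{nm}}
+\sqrt{\frac{\alpha}{n}}\,\min\Big\{1,\ \frac pn,\ \frac{\alpha p}{K\sqrt m}\Big\}^{1/4}\right).
\end{equation}
The last term is the price of computation. Exhaustive search removes it, and we match it by a lower bound against low-degree polynomials. Our results have four consequences.
\begin{enumerate}
\item If $n\gtrsim\sqrt p$, then for every $m$ the rate \eqref{minimax} is attained in polynomial time, up to logarithms and an additive $n^{-3/2}$. This includes the rate sought by \citet{Zhou}. If $n\ll\sqrt p$, our lower bound exceeds \eqref{minimax} by a factor $(\sqrt p/n)^{1/4}$ for suitable $m$ and $\alpha$, whatever is communicated.
\item If $n\gtrsim m$, no contrasts are needed. The master's own sample yields \eqref{minimax} with one gradient per worker and round.
\item For $\sqrt p\lesssim n\le p$ there are regimes in which optimal accuracy, polynomial time and short gradient messages are pairwise compatible, but the lower bound excludes all three together.
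\item Generalized linear models can be learned in logarithmically many rounds, with no dependence on the condition number, once $mn\gg p$ and $mn^2\gg\alpha^2p^2$. When $mn^2\ll\alpha^2p^2$, even constant accuracy in logistic regression is low-degree hard.
\end{enumerate}
Low-degree bounds are theorems about polynomials. They are standard evidence, but not proof, of hardness for all polynomial-time algorithms \citep{Hop,KWB}.

The proofs build on several earlier ideas. Choosing weights by a convex program comes from \citet{DKKLMS}, and recentring such a program from \citet{CDG}. For discrete distributions in the untrusted batch model of \citet{QV}, \citet{JO} and \citet{CLM} compare the scatter between batches with the scatter that honest batches should have. There the covariance is a function of the mean; here it must be learned from the untrusted workers themselves.

The closest work is that of \citet{DHPTb}, who certify sparse singular values of random matrices and prove low-degree bounds for one observation per worker. We need a block version of their certificate with the sharp dependence on the block size. We obtain it by adapting the re-indexing device of \citet{HSS}, and we pass from Gaussian to sub-Gaussian data by the method of \citet{DHPTa}. The lower bound uses moment matching in a hidden direction \citep{DKS,MW}. \citet{GDH} recently analysed preconditioned iterations with inexact gradients, and we claim no novelty for the optimization part of our argument.

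Section \ref{sec2} sets up the problem. Section \ref{sec3} gives the algorithm, its guarantee and the case of generalized linear models. Section \ref{sec4} gives the lower bounds. All proofs are in Appendix A.

\medskip\noindent{\bf Notations.}
We write $[m]=\{1,\dots,m\}$. The symbol $\|\cdot\|$ is the Euclidean or operator norm, $\|\cdot\|_F$ is the Frobenius norm, $\langle A,B\rangle=\tr(A^TB)$, and $\|\theta\|_\Sigma^2=\theta^T\Sigma\theta$. A random vector $X$ is $V$-sub-Gaussian if $\E e^{\langle u,X-\E X\rangle}\le e^{V^2\|u\|^2/2}$ for all $u$. The letters $c,C$ denote positive constants that may change from line to line; they are absolute unless stated otherwise. The symbols $\Ot$ and $\ll$ ignore logarithmic factors. Throughout, $\Lambda=\log(emp)$.

\section{Problem Formulation}\label{sec2}

There is one trusted master, labelled $0$, and there are $m$ workers. Machine $k$ holds $n\ge2$ observations $z_{k1},\dots,z_{kn}$. All $N=(m+1)n$ observations are i.i.d. An adversary who sees all the data controls at most $s=\alpha m$ workers and makes them send arbitrary messages. The integer $s\ge1$ is known, and $\alpha\le1/5$.

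Let $\Theta\subset\R^p$ be convex and compact with diameter $D$. For a convex, twice differentiable loss $\ell$, put
\[
F(\theta)=\E\,\ell(\theta;z),\qquad f_k(\theta)=\frac1n\sum_{i=1}^n\ell(\theta;z_{ki}).
\]
Given a convex, possibly non-smooth penalty $g:\R^p\to\R$, the target is $\theta^*=\arg\min_\Theta(F+g)$. As in \citet{Zhou}, the master forms a robust estimate $h_t$ of $\nabla F(\theta_t)$ and takes the proximal CSL step
\begin{equation}\label{csl}
\theta_{t+1}=\arg\min_{\theta\in\Theta}\Big\{\tilde f(\theta)-\langle\nabla\tilde f(\theta_t)-h_t,\theta\rangle+g(\theta)+\frac\lambda2\|\theta-\theta_t\|^2\Big\}.
\end{equation}
Here $\tilde f=f_0$ is the master's local loss. We also allow $\tilde f=0$, which can be preferable when $n\ll p$. What is new below is the construction of $h_t$.

\section{Calibrated Byzantine-robust CSL distributed learning}\label{sec3}

We first describe the aggregation rule and state its guarantee for general losses. We then turn to generalized linear models.

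\subsection{Calibrated CSL distributed algorithm}

Let $1\le K\le n/2$ and $r=\lfloor n/(2K)\rfloor$. Fix disjoint sets $I_1^+,I_1^-,\dots,I_K^+,I_K^-\subset[n]$ of size $r$. At a point $\theta$, machine $k$ computes
\begin{equation}\label{msg}
a_k=\sqrt n\,\nabla f_k(\theta),\qquad
v_{kj}=\frac1{\sqrt{2r}}\Big(\sum_{i\in I_j^+}\nabla\ell(\theta;z_{ki})-\sum_{i\in I_j^-}\nabla\ell(\theta;z_{ki})\Big),\quad j\in[K].
\end{equation}
The contrasts $v_{kj}$ are independent and centred, and have the same covariance as $a_k$. Hence $A_k=K^{-1}\sum_jv_{kj}v_{kj}^T$ estimates that covariance.

Byzantine workers who shift the average of the $a_k$ must increase the scatter between machines in some direction. To hide this, they must also inflate their own $A_k$ in that direction. We therefore check that no $s$ workers contribute much variance in any one direction. We do this by a semidefinite relaxation.

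\begin{defi}[Certified influence]
Let $\mathcal C$ be the cone of positive semidefinite matrices $Z=(Z_{kl})_{0\le k,l\le m}$ whose $p\times p$ blocks satisfy
\[
Z_{kl}=Z_{kl}^T,\qquad Z_{kk}=Z_{0k},\qquad \sum_{k=1}^mZ_{kk}\preceq sZ_{00}.
\]
For positive semidefinite matrices $A=(A_1,\dots,A_m)$, define
\[
\Gamma(A)=\max\Big\{\frac1m\sum_{k=1}^m\langle A_k,Z_{kk}\rangle:\ Z\in\mathcal C,\ \tr Z_{00}=1\Big\}.
\]
\end{defi}

The cone contains the matrices $(w_kw_luu^T)_{k,l}$, where $u\in\R^p$, $w_0=1$, and $(w_1,\dots,w_m)$ is the indicator of a set of size at most $s$. Every $Z\in\mathcal C$ satisfies $Z_{00}-Z_{kk}=Z_{00}-Z_{0k}-Z_{k0}+Z_{kk}\succeq0$. Therefore
\begin{equation}\label{sand}
\max_{|S|\le s}\Big\|\frac1m\sum_{k\in S}A_k\Big\|\ \le\ \Gamma(A)\ \le\ \min\Big\{\Big\|\frac1m\sum_{k=1}^mA_k\Big\|,\ \alpha\max_k\|A_k\|\Big\}.
\end{equation}
The function $\Gamma$ is sublinear and monotone. Since $\mathcal C$ is invariant under $Z_{kl}\mapsto B^TZ_{kl}B$, we also have
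\begin{equation}\label{lin}
\Gamma\big((BA_kB^T)_k\big)\le\|B\|^2\,\Gamma(A).
\end{equation}

\begin{defi}[Calibrated mean]
Let $\mathcal W=\{\omega\in[0,1]^m:\sum_k\omega_k=m-s\}$ and $J=\lceil3\log m\rceil$. Start from $c_0=a_0$. For $j=0,\dots,J-1$, let $\omega\in\mathcal W$ minimize
\[
Q_j(\omega)=\lambda_{\max}\Big(\frac1m\sum_{k=1}^m\omega_k\big[(a_k-c_j)(a_k-c_j)^T-A_k\big]\Big)+\Gamma\big((\omega_kA_k)_k\big),
\]
and set $c_{j+1}=(m-s)^{-1}\sum_{k=1}^m\omega_ka_k$. The calibrated mean is $\mathbf{cmean}(a,A)=c_J$.
\end{defi}

Each $Q_j$ is convex. Its value and a subgradient are given by one eigenvector and one semidefinite program of size $(m+1)p$. The calibrated mean is thus computable in polynomial time. As usual, we treat convex programs as solved exactly.

\begin{algorithm}[H]\label{alg}
\caption{Calibrated Byzantine-robust CSL}
\KwIn{$\theta_0\in\Theta$, $\lambda$, $T$, the number $q$ of \eqref{qg} (Option I) or $K$ (Option II)}
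\For{$t=0,\dots,T-1$}{
The master broadcasts $\theta_t$ and computes $a_0$ at $\theta_t$.\\
\emph{Option I:} worker $k$ sends $a_k$. If $n\ge q$, the master computes $A_0$ from $\lfloor n/2\rfloor$ contrasts of its own and sets all $A_k=A_0$. Otherwise it sets all $A_k=0$.\\
\emph{Option II:} worker $k$ sends $a_k,v_{k1},\dots,v_{kK}$, and the master forms $A_k$.\\
The master sets $h_t=\mathbf{cmean}(a,A)/\sqrt n$ and computes $\theta_{t+1}$ by \eqref{csl}.
}
\KwOut{$\theta_T$}
\end{algorithm}

\medskip
We use the following conditions. Nothing is assumed known about the gradient covariance, which may vary with $\theta$.

\begin{ass}[Sub-Gaussian gradients]\label{as1}
For every $\theta\in\Theta$, the vector $\nabla\ell(\theta;z)$ is $V$-sub-Gaussian.
\end{ass}

\begin{ass}[Smoothness]\label{as2}
The map $\nabla\ell(\cdot;z)$ is $L(z)$-Lipschitz on $\Theta$, and $\E L(z)\le L$.
\end{ass}

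\begin{ass}[Strong convexity and homogeneity]\label{as3}
On $\Theta$, the function $F+g$ is $\rho$-strongly convex and $\|\nabla^2\tilde f-\nabla^2F\|\le\delta$.
\end{ass}

We do not require $\delta<\rho$. For $\tilde f=0$, $\delta$ is the smoothness constant of $F$. Fix $\eta\in(0,1/2)$ and put
\begin{equation}\label{qg}
q=p\log\frac{N(1+LD/V)}{\eta},\qquad
\gamma_K=\sqrt{\frac\alpha K\Big(1+\frac{p\Lambda^3}{\sqrt m}\Big)}.
\end{equation}

\begin{thm}\label{thm1}
Let Assumptions \ref{as1}--\ref{as3} hold and $\lambda=2\delta$. With probability at least $1-\eta$, for every behaviour of the Byzantine workers and every $T\ge1$,
\[
\|\theta_T-\theta^*\|\le2\Big(\frac{3\delta}{3\delta+\rho}\Big)^{T/2}\|\theta_0-\theta^*\|+\frac{CV}{\rho}\,\Delta,
\]
where
\begin{equation}\label{Delta}
\Delta=\frac1{\sqrt n}\Big(\alpha\sqrt{\log(e/\alpha)}+\sqrt{\frac qm}+\sqrt{\alpha\gamma}\Big),\qquad
\gamma=\begin{cases}\min\{1,\sqrt{q/n}\}&\text{for Option I},\\ \min\{1,\gamma_K\}&\text{for Option II}.\end{cases}
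\end{equation}
\end{thm}

The optimization error is negligible after $\Ot(1+\delta/\rho)$ rounds. For $m\le p^2$, the better of the two options gives \eqref{rate}. The next statement holds for all $m$.

\begin{cor}\label{cor1}
(i) Option I has $\Delta=\Ot\big(\alpha/\sqrt n+\sqrt{p/(nm)}+\sqrt p/n\big)$. This is the optimal rate when $n\gtrsim m$.

(ii) If $n\ge\sqrt p$, then Option II with $K=\min\{\lfloor n/2\rfloor,\lceil\sqrt p+1/\alpha\rceil\}$ has
\[
\Delta=\Ot\Big(\frac\alpha{\sqrt n}+\sqrt{\frac p{nm}}+\frac1{n^{3/2}}\Big).
\]
\end{cor}

The last term in (ii) can be dropped when $n\ge1/\alpha$. In (i), the master's sample plays the same role for robustness that it plays for optimization in CSL: it supplies trusted second-order information. In (ii), no single machine has enough data to estimate a covariance matrix. The result rests instead on the following bound.

\begin{thm}\label{thm2}
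Let $v_{kj}\in\R^p$, $k\in[m]$, $j\in[K]$, be independent, centred and $1$-sub-Gaussian, and let $A_k=K^{-1}\sum_jv_{kj}v_{kj}^T$. For $t\ge p+\log m$, with probability at least $1-2e^{-t}$,
\[
\Gamma(A)\le C\Big(\alpha+\frac t{Km}+\gamma_K\Big).
\]
\end{thm}

For $K=1$, \citet{DHPTb} certify this bound up to a factor $p^\epsilon$, in time $(mp)^{O(1/\epsilon)}$. What matters here is the dependence on $K$. Their result, applied to the pooled $Km$ vectors, gives $\sqrt{\alpha(1+p/\sqrt{Km})}$. That quantity never falls below $\sqrt\alpha$, and for $m\asymp p$ it reaches this level only at $K\asymp p$. Theorem \ref{thm2} has $mK^2$ in place of $mK$, because every \emph{pair} of contrasts from one worker is informative. This is the origin of the threshold $\sqrt p$.

\subsection{Specific Example: Generalized linear models}

Let $z=(x,y)$, $\ell(\theta;z)=b(x^T\theta)-yx^T\theta$, $g=0$ and $\Sigma=\E xx^T\succ0$. The guarantees of \citet{Zhou} for this model need $n\gtrsim p$ and depend on the condition number of $\Sigma$. We remove both restrictions by learning a preconditioner from the workers.

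\begin{ass}\label{as4}
For known constants $\upsilon$ and $R$:

(i) $\|\langle u,x\rangle\|_{\psi_2}\le\upsilon\|u\|_\Sigma$ for all $u$;

(ii) $\E(y\mid x)=b'(x^T\theta^*)$, $\|y-b'(x^T\theta^*)\|_{\psi_2}\le\upsilon$ and $\|\theta^*\|_\Sigma\le R$;

(iii) $b''$ is continuous and $0<b''\le\upsilon$.
\end{ass}

This covers linear and logistic regression, with or without an intercept. The procedure has two steps.

\emph{Step 1.} Worker $k$ sends $K$ of its covariate vectors, and the master forms $H_k=K^{-1}\sum_{j\le K}x_{kj}x_{kj}^T$. The master finds $\omega\in\mathcal W$ with
\begin{equation}\label{pre}
\sum_{k=1}^m\omega_k\big\langle H_k,\ Z_{kk}-\tfrac14Z_{00}\big\rangle\le0\qquad\text{for all }Z\in\mathcal C,
\end{equation}
and sets $\hat\Sigma=m^{-1}\sum_k\omega_kH_k$. The constraints are linear in $\omega$, and a semidefinite program finds a violated one, so this step takes polynomial time.

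\emph{Step 2.} Run Option II in the coordinates $\hat\Sigma^{1/2}\theta$, on the ball of radius $2R$ about the origin, with $\tilde f=0$ and $\lambda=4\upsilon$. In \eqref{msg}, the residuals $b'(x^T\theta)-y$ are clipped at $\pm C\sqrt{\log N}$. The master changes coordinates itself, so $\hat\Sigma$ is never transmitted.

\begin{thm}\label{thm3}
Let Assumption \ref{as4} hold and put $q=p\log(Np/\eta)$. There are $c,C$, depending only on $\upsilon,R,b$, such that if
\begin{equation}\label{glmcond}
\alpha\le c,\qquad Km\ge Cq,\qquad K\sqrt m\ge C\alpha p\Lambda^3,
\end{equation}
then with probability at least $1-2\eta$ we have $\frac12\Sigma\preceq\hat\Sigma\preceq\frac32\Sigma$ and
\[
\|\theta_T-\theta^*\|_\Sigma\le C\sqrt{\log N}\,\Delta\qquad\text{for all }T\ge C\log N.
\]
Here $\Delta$ is given by \eqref{Delta} for Option II.
\end{thm}

Neither the error nor the number of rounds depends on the condition number. We finally record what unlimited computation achieves.

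\begin{cor}\label{cor2}
Replace $\mathcal C$ by its subset of matrices $(w_kw_luu^T)_{k,l}$, so that the master searches over all sets of $s$ workers. Then Theorem \ref{thm1} (Option II) and Theorem \ref{thm3} hold with $\gamma=0$, and the last condition in \eqref{glmcond} is not needed.
\end{cor}

\section{Computational limits of Byzantine-robust distributed learning}\label{sec4}

We now show that the term $\sqrt{\alpha\gamma}$ in \eqref{Delta} and the last condition in \eqref{glmcond} are needed by low-degree methods.

\subsection{The Gaussian location model}

Take $\ell(\theta;z)=\frac12\|\theta-z\|^2$, $g=0$ and $z\sim N(\theta^*,\Xi)$ with unknown $\Xi\preceq I$. Let $\Theta$ be the unit ball. Assumptions \ref{as1}--\ref{as3} hold with $V=L=\rho=1$ and $\delta=0$.

Transform the $n$ observations of each machine by an orthogonal $n\times n$ matrix with first row $n^{-1/2}(1,\dots,1)$. This gives independent vectors $X_{k0}\sim N(\sqrt n\,\theta^*,\Xi)$ and $X_{kj}\sim N(0,\Xi)$ for $1\le j<n$. For $0\le K\le n-1$, the \emph{$K$-view} consists of the master's whole sample and $X_{k0},\dots,X_{kK}$ for every worker $k$.

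Since $\nabla\ell=\theta-z$, the $0$-view determines all local gradients at all points. It therefore covers every protocol in which workers send local gradients, with any aggregation rule and any number of rounds. For a suitable orthogonal matrix, the $K$-view also determines any $K$ fixed contrasts per worker. The $(n-1)$-view is the entire data set and covers all protocols.

For laws $P_0,P_1$ of the view, define
\[
\Adv_d=\sup_{\deg\phi\le d}\frac{|\E_1\phi-\E_0\phi|}{\sqrt{\mathrm{Var}_0\,\phi}},
\]
where $\phi$ ranges over nonconstant polynomials.

\begin{thm}\label{thm4}
Let $\alpha\ge m^{-1/2}$, $d\ge1$, $0<\beta\le c$, $0<\gamma<1$ and $0<\tau\le\sqrt{\alpha\gamma}/4$. Suppose that
\begin{equation}\label{ldcond}
\gamma^2\le\beta^2\min\Big\{\frac p{dn},\ \frac{\alpha p}{d(K+1)\sqrt m}\Big\}.
\end{equation}
Under $P_0$, all observations are $N(0,I)$ and no worker is Byzantine. Under $P_1$, a unit vector $u$ is drawn uniformly and the observations are $N(\tau u/\sqrt n,\ I-\gamma uu^T)$. There is an attack under $P_1$ for which the $K$-view satisfies
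\[
\Adv_d^2\le C\beta.
\]
The attack corrupts more than $\alpha m$ workers with probability at most $e^{-\alpha m/6}$. The corrupted workers only replace their samples, and then follow the protocol.
\end{thm}

Call an accuracy \emph{degree-$d$ hard} if there is such a pair $P_0,P_1$ with $\Adv_d\le1/100$ that any estimator of this accuracy distinguishes, by comparing its Euclidean norm with a threshold. If the estimator fails with probability at most $\eta$, this test errs with probability at most $\eta+e^{-\alpha m/6}$. Hardness for a polylogarithmic $d$ is the usual evidence against polynomial time.

\begin{cor}\label{cor3}
Let $\alpha\ge m^{-1/2}$. From the $K$-view of the location model, the accuracy
\[
c\sqrt{\frac\alpha n}\,\min\Big\{1,\ \frac p{dn},\ \frac{\alpha p}{d(K+1)\sqrt m}\Big\}^{1/4}
\]
is degree-$d$ hard.
\end{cor}

This matches the last term of \eqref{rate}. For $\alpha<m^{-1/2}$, that term is at most $p^{1/4}/\sqrt{nm}$ and is irrelevant. The first two terms are the bound \eqref{minimax}, which one trusted machine does not affect: its sample cannot separate two means at distance $c\alpha/\sqrt n$.

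To see the threshold, let $n\ll\sqrt p$, $\alpha^2=n/\sqrt p$ and $m=p/\alpha^2$. The optimal error is of order $\alpha/\sqrt n$. Yet $\sqrt{\alpha/n}$ is hard, up to logarithms, even from the entire data set. The ratio is $(\sqrt p/n)^{1/4}$.

To see the role of communication, let $\sqrt p\le n\le p$, $p^{-1/4}\le\alpha\ll1$ and $m=p/\alpha^2$. The error $\Ot(\alpha/\sqrt n)$ is attained in polynomial time with $O(\sqrt p)$ vectors per worker, and by exhaustive search with two vectors. With a bounded number of contrasts, $\sqrt{\alpha/n}$ is again hard.

We leave two cases open. We do not treat nonlinear compression of the local samples, and we do not determine the rate when both $m>p^2$ and $K<1/\alpha$.

\subsection{Logistic regression}

For ill-conditioned designs, the gap concerns consistency itself.

\begin{cor}\label{cor4}
Let $\alpha\ge m^{-1/2}$ and $dn\sqrt m\le c\,\alpha p$. Consider logistic models that satisfy Assumption \ref{as4} with $R=3$ and a large absolute constant $\upsilon$, and whose design has condition number at most $32n/\alpha$. The accuracy $\|\hat\theta-\theta^*\|_\Sigma\le1$ is degree-$d$ hard, even from the entire data set.
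\end{cor}

Let $\alpha$ be a small constant and $n\gg1$. By Corollary \ref{cor2}, the prediction error can be made to vanish once $mn\gg p$. Theorem \ref{thm3} does this in polynomial time when $mn^2\gg p^2$, and Corollary \ref{cor4} applies when $mn^2\ll p^2$. For $m\asymp p$, the transition is again at $n\asymp\sqrt p$.

\appendix
\section*{Appendix A}
\stepcounter{section}

We use five standard facts.
\begin{itemize}
\item[(F1)] Let $X_1,\dots,X_M\in\R^p$ be i.i.d.\ and $1$-sub-Gaussian with $\|\E X_1\|\le1$. For $t\ge p$, with probability at least $1-4e^{-t}$,
\[
\Big\|\frac1M\sum_iX_i-\E X_1\Big\|\le C\sqrt{\frac tM},\qquad
\Big\|\frac1M\sum_iX_iX_i^T-\E X_1X_1^T\Big\|\le C\Big(\sqrt{\frac tM}+\frac tM\Big).
\]
See \citet[Chapter 4]{Ver}.
\item[(F2)] (Talagrand's comparison.) Let $\Phi$ be a seminorm bounded by the Euclidean norm, $X$ a centred $1$-sub-Gaussian vector and $G$ a standard Gaussian vector. Then $\Phi(X)\le C(\E\Phi(G)+\sqrt t)$ with probability at least $1-2e^{-t}$ \citep[Theorems 8.5.5 and 8.6.1]{Ver}.
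\item[(F3)] Independent positive semidefinite $M\times M$ matrices satisfy
\[
\E\Big\|\sum_iT_i\Big\|\le2\Big\|\sum_i\E T_i\Big\|+C\log(eM)\,\E\max_i\|T_i\|
\]
\citep[Theorem 5.1]{Tr}.
\item[(F4)] Let $P$ be a polynomial of degree $j\le4$ in Gaussian variables, with values in a normed space. Then $(\E\|P\|^r)^{1/r}\le Cr^{j/2}\E\|P\|$ for $r\ge2$ \citep[Section 3.2]{PG}. Hence any $M$ copies of $P$, independent or not, satisfy $\E\max_i\|P_i\|^2\le C\log^j(eM)(\E\|P\|)^2$.
\item[(F5)] (Chevet's inequality.) If $G$ is a $K\times p$ standard Gaussian matrix and $B$ is fixed, then $\E\|GB\|\le\|B\|_F+\sqrt K\|B\|$ \citep[Section 8.7]{Ver}.
\end{itemize}
Unless indicated otherwise, sums over $k$ and $l$ run over $[m]$.

\subsection{Proofs of Theorem \ref{thm1} and Corollary \ref{cor1}}

Write $\mu+\xi_k$ and $A_k^\circ$ for the values that $a_k$ and $A_k$ would take if no worker were Byzantine, where $\mu=\sqrt n\,\nabla F(\theta)$. Call these values \emph{$(\varepsilon,\zeta)$-regular} if
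\begin{gather}
\Big\|\frac1m\sum_k\xi_k\Big\|\le\varepsilon,\qquad\|\xi_0\|\le\varepsilon\sqrt m,\label{r1}\\
\Big\|\frac1m\sum_k(\xi_k\xi_k^T-A_k^\circ)\Big\|\le\zeta,\qquad
\max_{|S|\le s}\Big\|\frac1m\sum_{k\in S}\xi_k\xi_k^T\Big\|\le\zeta,\qquad
\Gamma(A^\circ)\le\zeta.\label{r2}
\end{gather}

\begin{lem}\label{lem1}
If the uncorrupted values are $(\varepsilon,\zeta)$-regular, then $\|\mathbf{cmean}(a,A)-\mu\|\le C(\varepsilon+\sqrt{\alpha\zeta})$, whatever the Byzantine workers send.
\end{lem}

\noindent{\bf Proof.}
Let $w\in[0,1]^m$ satisfy $\sum_kw_k\ge m-2s$. The vector $(1-w)/2$ is a convex combination of indicators of sets of size at most $s$. By \eqref{sand} and \eqref{r2}, the positive semidefinite matrices $m^{-1}\sum_k(1-w_k)\xi_k\xi_k^T$ and $m^{-1}\sum_k(1-w_k)A_k^\circ$ therefore have norm at most $2\zeta$. With the Cauchy--Schwarz inequality this gives
\[
\Big\|\frac1m\sum_kw_k(\xi_k\xi_k^T-A_k^\circ)\Big\|\le3\zeta,\qquad
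\Big\|\frac1m\sum_kw_k\xi_k\Big\|\le\varepsilon':=\varepsilon+2\sqrt{\alpha\zeta}.
\]
Fix $j$ and put $e=\mu-c_j$. It follows that $M(w)=m^{-1}\sum_kw_k[(\xi_k+e)(\xi_k+e)^T-A_k^\circ]$ satisfies
\begin{equation}\label{Mw}
-(3\zeta+2\varepsilon'\|e\|)I\preceq M(w)\preceq(3\zeta+2\varepsilon'\|e\|+\|e\|^2)I.
\end{equation}

Let $\mathcal H$ be a set of $m-s$ honest workers and $\mathcal B$ its complement. The indicator $1_{\mathcal H}$ lies in $\mathcal W$. So the minimizer $\omega$ of $Q_j$ satisfies
\[
Q_j(\omega)\le Q_j(1_{\mathcal H})\le4\zeta+2\varepsilon'\|e\|+\|e\|^2.
\]
The matrix inside $\lambda_{\max}$ in $Q_j(\omega)$ equals
\[
M(\omega1_{\mathcal H})+\frac1m\sum_{k\in\mathcal B}\omega_k(a_k-c_j)(a_k-c_j)^T-\frac1m\sum_{k\in\mathcal B}\omega_kA_k.
\]
The last sum has norm at most $\Gamma((\omega_kA_k)_k)$ by \eqref{sand}, and \eqref{Mw} applies to $w=\omega1_{\mathcal H}$. Hence
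\[
\Big\|\frac1m\sum_{k\in\mathcal B}\omega_k(a_k-c_j)(a_k-c_j)^T\Big\|
\le Q_j(\omega)+3\zeta+2\varepsilon'\|e\|\le(\|e\|+2\varepsilon'+3\sqrt\zeta)^2.
\]
Now
\[
(1-\alpha)(c_{j+1}-\mu)=\frac1m\sum_{k\in\mathcal H}\omega_k\xi_k+\frac1m\sum_{k\in\mathcal B}\omega_k(a_k-c_j)-\frac1m\sum_{k\in\mathcal B}\omega_ke.
\]
By Cauchy--Schwarz, the norm of the right side is at most $\varepsilon'+\sqrt\alpha(\|e\|+2\varepsilon'+3\sqrt\zeta)+\alpha\|e\|$. For $\alpha\le1/5$ we have $(\sqrt\alpha+\alpha)/(1-\alpha)\le0.81$. Thus
\[
\|c_{j+1}-\mu\|\le0.81\|c_j-\mu\|+C(\varepsilon+\sqrt{\alpha\zeta}).
\]
Since $\|c_0-\mu\|\le\varepsilon\sqrt m$ and $0.81^J\le m^{-1/2}$, the lemma follows. \eop

\begin{lem}\label{lem2}
Under Assumptions \ref{as1} and \ref{as2}, with probability at least $1-\eta$, the uncorrupted values are $(\varepsilon,\zeta)$-regular at every $\theta\in\Theta$, where
\[
\varepsilon=CV\sqrt{q/m},\qquad\zeta=CV^2\big(\gamma+\alpha\log(e/\alpha)+\sqrt{q/m}+q/m\big).
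\]
The same holds if $\nabla\ell$ is replaced by any map $\psi(\theta;z)$ satisfying these two assumptions, and $\mu$ by $\sqrt n\,\E\psi$.
\end{lem}

\noindent{\bf Proof.}
By scaling, let $V=1$. First fix $\theta$, and let $\Xi\preceq I$ be the covariance of $\nabla\ell(\theta;z)$. The $\xi_k$ are i.i.d., centred and $1$-sub-Gaussian with covariance $\Xi$, and so are the contrasts.

Put $t=C_1q$ with $C_1$ large. Each of the following bounds fails with probability at most $Ce^{-t}$. By (F1), \eqref{r1} holds and $\|m^{-1}\sum_k\xi_k\xi_k^T-\Xi\|\le C(\sqrt{q/m}+q/m)$. Next, apply (F1) to each of the at most $(e/\alpha)^s$ sets of size $s$, with $t+s\log(e/\alpha)$ in place of $t$. This gives
\begin{equation}\label{union}
\max_{|S|\le s}\Big\|\frac1m\sum_{k\in S}\xi_k\xi_k^T\Big\|\le C\big(\alpha\log(e/\alpha)+q/m\big).
\end{equation}

It remains to bound $\|\bar A-\Xi\|$, where $\bar A=m^{-1}\sum_kA_k^\circ$, and $\Gamma(A^\circ)$. In Option I we have $\|\bar A-\Xi\|\le C\gamma$, by (F1) if $n\ge q$ and trivially otherwise. Then $\Gamma(A^\circ)\le\alpha\|\bar A\|\le C\alpha$. In Option II, (F1) gives $\|\bar A-\Xi\|\le C(\sqrt{q/m}+q/m)$. Theorem \ref{thm2} gives $\Gamma(A^\circ)\le C(\alpha+q/m+\gamma_K)$, and \eqref{sand} gives $\Gamma(A^\circ)\le1+\|\bar A-\Xi\|$. So regularity holds at $\theta$, and both $\bar A$ and $m^{-1}\sum_k\xi_k\xi_k^T$ have norm at most $1+\zeta$.

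By Markov's inequality, with probability at least $1-\eta/2$ all the $L(z_{ki})$ are at most $\bar L=2NL/\eta$. Take a net of $\Theta$ of radius $(2m\sqrt n\bar L)^{-1}$ with at most $e^{3q}$ points. For $C_1$ large, the bounds above hold on the whole net with probability at least $1-\eta/2$.

Moving from $\theta$ to the nearest net point changes each $\xi_k$ and each contrast by at most $1/m$. The quantities in \eqref{r1} then change by at most $1/m$. So do the square roots of the last two quantities in \eqref{r2}, because they are seminorms of these vectors, bounded by the largest of their lengths. The first quantity in \eqref{r2} changes by at most $C\sqrt{1+\zeta}/m$. Since $\varepsilon,\zeta\ge1/m$, regularity holds everywhere after enlarging $C$. The proof did not use that $\nabla\ell$ is a gradient. \eop

\noindent{\bf Proof of Theorem \ref{thm1}.}
We have $\sqrt\alpha(q/m)^{1/4}\le\alpha+\sqrt{q/m}$. So Lemmas \ref{lem1} and \ref{lem2} show that, with probability at least $1-\eta$, the errors $e_t=h_t-\nabla F(\theta_t)$ satisfy $\|e_t\|\le\bar e:=CV\Delta$ for all $t$.

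Let $\varphi=\tilde f-F+\delta\|\cdot\|^2$, so that $\delta I\preceq\nabla^2\varphi\preceq3\delta I$ on $\Theta$. Let $B_\varphi(\theta,\theta')=\varphi(\theta)-\varphi(\theta')-\langle\nabla\varphi(\theta'),\theta-\theta'\rangle$. Up to a constant, the objective in \eqref{csl} is $(F+g)(\theta)+B_\varphi(\theta,\theta_t)+\langle e_t,\theta\rangle$. Hence $\nabla\varphi(\theta_t)-\nabla\varphi(\theta_{t+1})-e_t$ is a subgradient at $\theta_{t+1}$ of $F+g$ restricted to $\Theta$, while $0$ is a subgradient at $\theta^*$.

Put $r_t=\|\theta_t-\theta^*\|$ and $B_t=B_\varphi(\theta^*,\theta_t)$. Strong convexity gives
\begin{align*}
\rho r_{t+1}^2&\le\langle\nabla\varphi(\theta_t)-\nabla\varphi(\theta_{t+1})-e_t,\ \theta_{t+1}-\theta^*\rangle\\
&\le B_t-B_{t+1}-B_\varphi(\theta_{t+1},\theta_t)+\frac\rho2r_{t+1}^2+\frac{\bar e^2}{2\rho}.
\end{align*}
Let $Y_t=B_t+\rho r_t^2/2$ and $\chi=3\delta/(3\delta+\rho)$. Since $\delta r_t^2/2\le B_t\le3\delta r_t^2/2$, we have $B_t\le\chi Y_t$. Therefore $Y_{t+1}\le\chi Y_t+\bar e^2/(2\rho)$. Iterating, and using $(\delta+\rho)r_t^2\le2Y_t\le(3\delta+\rho)r_t^2$, we obtain $r_T^2\le3\chi^Tr_0^2+3\bar e^2/\rho^2$. \eop

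\noindent{\bf Proof of Corollary \ref{cor1}.}
For (i), use $\sqrt\alpha(q/n)^{1/4}\le\alpha+\sqrt{q/n}$. For (ii), the inequality $x^{3/4}y^{1/4}\le x+y$ gives
\[
\sqrt{\alpha\gamma_K}\le\alpha+\frac1K+\frac{p\Lambda^3}{K\sqrt m}.
\]
The chosen $K$ satisfies $K\ge\sqrt p/3$ and $1/K\le\alpha+3/n$. \eop

\subsection{Proof of Theorem \ref{thm2}}

Let $G_1,\dots,G_m$ be independent $K\times p$ standard Gaussian matrices and $W_k=G_k^TG_k-KI$. Let $\mathcal T$ be the symmetric $mp\times mp$ matrix with zero diagonal blocks and
\[
\mathcal T_{kl}=W_lW_k\qquad(k\ne l).
\]
The order of the factors is essential. With blocks $W_kW_l$, the matrix would be close to one of rank $p$ and would have a much larger norm.

\begin{lem}\label{lem3}
If $Km\ge p$, then $\E\|\mathcal T\|\le CK(m+\Lambda^3p\sqrt m)$.
\end{lem}

\noindent{\bf Proof.}
Wick's formula gives, for every fixed $p\times p$ matrix $B$,
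\begin{equation}\label{wick}
\E\,W_kBW_k=K\big(\tr(B)I+B^T\big),\qquad\E\langle W_k,B\rangle^2\le2K\|B\|_F^2.
\end{equation}
In particular $\E\|W_k\|_F^2\le2Kp^2$. Integrating (F1) gives $\E\|W_k\|\le C(\sqrt{Kp}+p)$.

Let $(G_l',W_l')_l$ be an independent copy of the family. We first bound $\E\|W_l'W_k\|$. If $K\ge p$, it is at most $(\E\|W_k\|)^2\le CKp$. If $K<p$, write $\|W_l'W_k\|\le\|G_l'\|\,\|G_l'W_k\|+K\|W_k\|$. By (F5), $\E\|G_l'\|\le2\sqrt p$ and $\E\|G_l'W_k\|\le C\sqrt Kp$. So Cauchy--Schwarz and (F4) give $\E\|W_l'W_k\|\le C\sqrt Kp^{3/2}$. Since $p\le Km$, in both cases the bound is at most $CKp\sqrt m$. By (F4),
\begin{equation}\label{maxes}
\E\max_k\|W_k\|_F^2\le C\Lambda^2Kp^2,\qquad
\E\max_{k,l}\|W_l'W_k\|^2\le C\Lambda^4K^2p^2m.
\end{equation}

\emph{Decoupling.} Let $\mathcal T'$ have blocks $W_l'W_k$ for all $k,l$. For $S\subset[m]$, let $\mathcal T_S$ keep only the blocks of $\mathcal T$ with $k\in S$ and $l\notin S$. Then $\mathcal T$ is four times the average of $\mathcal T_S$ over all $S$. For each $S$, the retained blocks have the law of a submatrix of $\mathcal T'$. Hence
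\begin{equation}\label{dec}
\E\|\mathcal T\|^2\le16\,\E\|\mathcal T'\|^2.
\end{equation}
Let $R_k=(W_1'W_k,\dots,W_m'W_k)$ be the $k$th block row of $\mathcal T'$. Given $W'$, these rows are i.i.d. Applying (F3) to $\sum_kR_k^TR_k$ gives
\begin{equation}\label{rows}
\E\|\mathcal T'\|^2\le2m\,\E\big\|\E(R_1^TR_1\mid W')\big\|+C\Lambda\,\E\max_k\|R_k\|^2.
\end{equation}

\emph{The largest row.} We have $\max_k\|R_k\|^2=\|\sum_lT_l\|$, where $T_l$ is block diagonal with blocks $W_l'W_k^2W_l'$, $k\in[m]$. Given $W$, the $T_l$ are independent, and \eqref{wick} gives $\|\E(T_l\mid W)\|\le2K\max_k\|W_k\|_F^2$. By (F3) and \eqref{maxes},
\begin{equation}\label{big}
\E\max_k\|R_k\|^2\le C\Lambda^5K^2p^2m.
\end{equation}

\emph{The conditional mean.} By \eqref{wick}, the $(l,l')$ block of $\E(R_1^TR_1\mid W')$ is
\[
K\big(\langle W_l',W_{l'}'\rangle I+W_{l'}'W_l'\big).
\]
The first terms form $\mathcal G\otimes I$, where $\mathcal G$ is the Gram matrix of the $W_l'$. Apply (F3) to $\sum_l\mathrm{vec}(W_l')\mathrm{vec}(W_l')^T$, which has the same norm as $\mathcal G$. With \eqref{wick} and \eqref{maxes}, this gives $\E\|\mathcal G\|\le4Km+C\Lambda^3Kp^2$. The second terms form a copy of $\mathcal T$ plus the diagonal blocks $(W_l')^2$, whose norms are at most $\|W_l'\|_F^2\le\|\mathcal G\|$. Thus
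\begin{equation}\label{mean}
\E\big\|\E(R_1^TR_1\mid W')\big\|\le K\big(\E\|\mathcal T\|+8Km+C\Lambda^3Kp^2\big).
\end{equation}

Put $x^2=\E\|\mathcal T\|^2$, which is finite. Combining \eqref{dec}--\eqref{mean} yields
\[
x^2\le32Kmx+C(K^2m^2+\Lambda^6K^2p^2m),
\]
and the lemma follows. \eop

\noindent{\bf Proof of Theorem \ref{thm2}.}
For a family $X=(X_1,\dots,X_m)$ of $K\times p$ matrices, define
\[
\Phi(X)=\max_{Z\in\mathcal C,\ \tr Z_{00}=1}\Big(\sum_k\|X_kZ_{kk}^{1/2}\|_F^2\Big)^{1/2}.
\]
This is a seminorm, and it is bounded by the Euclidean norm because $Z_{kk}\preceq I$. If $X_k$ has rows $v_{kj}^T$, then $\Gamma(A)=\Phi(X)^2/(Km)$, and $X$ is centred and $1$-sub-Gaussian. By (F2), it suffices to prove
\begin{equation}\label{goal}
\E\Phi(G)^2\le C(Ks+p+\log m+Km\gamma_K).
\end{equation}
If $Km<p$, this follows from $\Phi(G)^2\le\|\sum_kG_k^TG_k\|$, whose mean is at most $Cp$. So assume $Km\ge p$.

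Let $Z$ attain the maximum for $G$, and write $\Phi=\Phi(G)$. Factor $Z_{kl}=U_kU_l^T$, so that $\|U_0\|_F=1$. Since $Z_{kk}=Z_{k0}$ and $\sum_k\tr Z_{kk}\le s$,
\begin{equation}\label{cs}
\Phi^2\le Ks+\sum_k\langle W_k,Z_{k0}\rangle=Ks+\Big\langle\sum_kW_kU_k,\ U_0\Big\rangle\le Ks+\Big\|\sum_kW_kU_k\Big\|_F.
\end{equation}
The square of the last norm is $\sum_{k,l}\langle W_kW_l,Z_{kl}\rangle$. Each block $Z_{kl}$ is symmetric, so $\langle W_kW_l,Z_{kl}\rangle=\langle W_lW_k,Z_{kl}\rangle$. The terms with $k\ne l$ therefore sum to the inner product of $\mathcal T$ with the positive semidefinite matrix $(Z_{kl})_{k,l\ge1}$. This is at most $s\|\mathcal T\|$.

For the diagonal terms, put $M=\max_k\|G_k\|^2$. Then $W_k^2\preceq MG_k^TG_k+K^2I$, so these terms sum to at most $M\Phi^2+K^2s$. Substituting in \eqref{cs},
\[
\Phi^2\le Ks+\sqrt M\,\Phi+K\sqrt s+\sqrt{s\|\mathcal T\|},
\]
and hence $\Phi^2\le M+4Ks+2\sqrt{s\|\mathcal T\|}$. By (F1) and a union bound, $\E M\le C(K+p+\log m)$. By Lemma \ref{lem3}, $\E\sqrt{s\|\mathcal T\|}\le CKm\gamma_K$. This proves \eqref{goal}. \eop

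\subsection{Proofs of Theorem \ref{thm3} and Corollary \ref{cor2}}

\noindent{\bf Proof of Theorem \ref{thm3}.}
Constants may now depend on $\upsilon,R,b$.

\emph{Step 1.} By the invariance of $\mathcal C$, condition \eqref{pre} is unchanged when $x$ is replaced by $\Sigma^{-1/2}x$. In this step we may therefore take $\Sigma=I$. Let $H_k^\circ$ be the uncorrupted matrices. We have $xx^T\preceq2(x-\E x)(x-\E x)^T+2I$. So Theorem \ref{thm2}, \eqref{sand}, (F1) and \eqref{glmcond} give, with probability at least $1-\eta$,
\[
\Gamma(H^\circ)\le\frac18,\qquad\Big\|\frac1m\sum_kH_k^\circ-I\Big\|\le\frac18.
\]
Let $\mathcal H$ and $\mathcal B$ be as in Lemma \ref{lem1}. Then $m^{-1}\sum_{k\in\mathcal H}H_k\succeq\frac34I$. Since $\frac18\le\frac14\cdot\frac34$, the weights $1_{\mathcal H}$ satisfy \eqref{pre}.

Now let $\omega$ be any solution. Testing \eqref{pre} on $(w_kw_luu^T)_{k,l}$ with $w=1_{\mathcal B}$ gives $m^{-1}\sum_{k\in\mathcal B}\omega_kH_k\preceq\frac14\hat\Sigma$. Hence $\frac34\hat\Sigma\preceq m^{-1}\sum_kH_k^\circ\preceq\frac98I$. On the other hand, $\omega1_{\mathcal H}$ has total weight at least $m-2s$, so $\hat\Sigma\succeq(\frac78-\frac28)I$ as in Lemma \ref{lem1}. In the original coordinates, $\frac12\Sigma\preceq\hat\Sigma\preceq\frac32\Sigma$.

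\emph{Step 2.} The feasible set $\{\|\theta\|_{\hat\Sigma}\le2R\}$ contains $\theta^*$ and lies in the deterministic set $\Theta_0=\{\|\theta\|_\Sigma\le3R\}$. For $\theta\in\Theta_0$ and a large constant $t_0$, Assumption \ref{as4}(i) and Cauchy--Schwarz give $\E[\langle u,x\rangle^2;|x^T\theta|>t_0]\le\|u\|_\Sigma^2/2$. Since $b''$ is bounded below on $[-t_0,t_0]$, we get $c\Sigma\preceq\nabla^2F(\theta)\preceq\upsilon\Sigma$. So Assumption \ref{as3} holds in the coordinates $\hat\Sigma^{1/2}\theta$, with $\rho\ge c$ and $\delta=2\upsilon$.

On $\Theta_0$, the residual $b'(x^T\theta)-y$ has $\psi_2$-norm at most $C$. Let $\psi(\theta;z)$ be the clipped residual times $\Sigma^{-1/2}x$. It is $C\sqrt{\log N}$-sub-Gaussian. As a function of $\Sigma^{1/2}\theta$, it has Lipschitz constant $\upsilon\|\Sigma^{-1/2}x\|^2$, whose mean is $\upsilon p$. By Cauchy--Schwarz, $\|\E\psi-\Sigma^{-1/2}\nabla F\|$ is at most the $L^2$-norm of the part of the residual removed by clipping, which is at most $1/N$.

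Apply Lemma \ref{lem2} to $\psi$ on $\Theta_0$. The resulting event does not involve $\hat\Sigma$. The vectors that the master aggregates are the images of those built from $\psi$ under $\hat\Sigma^{-1/2}\Sigma^{1/2}$, a matrix of norm at most $\sqrt2$. By \eqref{lin}, their uncorrupted values are $(\sqrt2\varepsilon,2\zeta)$-regular. Lemma \ref{lem1} now bounds the gradient error in every round by $C\sqrt{\log N}\,\Delta+\sqrt2/N$. The recursion in the proof of Theorem \ref{thm1} applies with $\chi\le1-c$. Since $\Delta\ge1/N$, the claim follows for $T\ge C\log N$. \eop

\noindent{\bf Proof of Corollary \ref{cor2}.}
Now $\Gamma$ equals the left side of \eqref{sand}. It remains sublinear and monotone, and \eqref{sand} and \eqref{lin} still hold. The union bound that gave \eqref{union}, applied to the $Ks$ vectors of each set of $s$ workers, gives $\Gamma(A)\le C(\alpha\log(e/\alpha)+t/(Km))$ with probability at least $1-4e^{-t}$. Use this in place of Theorem \ref{thm2} in the two preceding proofs. \eop

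\subsection{Proofs of Theorem \ref{thm4} and Corollaries \ref{cor3} and \ref{cor4}}

\noindent{\bf Proof of Theorem \ref{thm4}.}
Put $\alpha'=\alpha/4$ and $t=\sqrt{\gamma/\alpha'}$, so that $\tau\le\alpha't/2$.

\emph{The attack.} Let $\sigma$ equal $-\gamma$ with probability $1-\alpha'$, and $\gamma(1-\alpha')/\alpha'$ otherwise. Then
\begin{equation}\label{sig}
\E\sigma=0,\qquad\E|\sigma|^j\le2\alpha't^{2j}\quad(j\ge1).
\end{equation}
Independently, let $\nu$ equal $\tau$ with probability $1-\alpha'$, and $tY$ otherwise. Here $Y$ is a two-point variable with
\[
\E Y=-\frac{(1-\alpha')\tau}{\alpha't},\qquad
\E Y^2=1-\frac{(1-\alpha')\tau^2}{\gamma},\qquad
\E Y^3=-\frac{(1-\alpha')\tau^3}{\alpha't^3}.
\]
These moments prescribe a mean in $[-\frac12,0]$, a variance in $[\frac12,1]$ and a bounded skewness $\kappa$. Such a $Y$ exists and satisfies $|Y|\le C$: after standardization, its atoms are the roots of $y^2-\kappa y-1$. By construction,
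\begin{equation}\label{nu}
\E\nu=\E\nu^3=0,\qquad\E\nu^2=\gamma,\qquad\E|\nu|^j\le\alpha'(Ct)^j\quad(j\ge1).
\end{equation}
Each worker has its own independent pair $(\nu,\sigma)$. Given this pair, its transformed sample consists of independent vectors
\[
X_{k0}\sim N(\nu u,\ I-\gamma uu^T),\qquad X_{kj}\sim N(0,\ I+\sigma uu^T)\quad(1\le j<n).
\]
For $(\nu,\sigma)=(\tau,-\gamma)$ this is exactly the honest law. Otherwise the worker is corrupted and replaces its sample accordingly. This happens with probability at most $\alpha/2$, so Chernoff's inequality gives the bound $e^{-\alpha m/6}$.

\emph{Reduction to a generating function.} Let $h_i$ be the orthonormal Hermite polynomials. For a multi-index $\mathbf a$, let $h_{\mathbf a}$ be the corresponding product. Under $P_0$ the view is standard Gaussian, so $\Adv_d^2=\sum_{1\le|\mathbf a|\le d}(\E_1h_{\mathbf a})^2$.

Under $P_1$, each vector of the view has the form $X=yu+X^\perp$, where $X^\perp$ is an independent standard Gaussian vector on $u^\perp$. The collection $\mathbf y$ of all the coefficients $y$ is independent of $u$. For every $w\in\R^p$,
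\[
\E\big(e^{\langle w,X\rangle-\|w\|^2/2}\mid y,u\big)=e^{\langle w,u\rangle y-\langle w,u\rangle^2/2}.
\]
Comparing coefficients gives $\E(h_{\mathbf a}(X)\mid y,u)=(i!/\mathbf a!)^{1/2}u^{\mathbf a}h_i(y)$ for $|\mathbf a|=i$. With $u'$ an independent copy of $u$, the multinomial theorem then yields
\[
\Adv_d^2=\sum_{1\le|\mathbf i|\le d}\big(\E h_{\mathbf i}(\mathbf y)\big)^2\,\E\langle u,u'\rangle^{|\mathbf i|}.
\]
Put $r=\sqrt{d/p}$. The moment $\E\langle u,u'\rangle^j$ vanishes for odd $j$, and is at most $(j-1)!!/p^{j/2}\le r^j$ for even $j\le d$. Hence
\[
1+\Adv_d^2\le\Psi:=\sum_{\mathbf i}\big(\E h_{\mathbf i}(\mathbf y)\big)^2r^{|\mathbf i|}.
\]
The series $\Psi$ has nonnegative terms and factors over independent groups of coordinates of $\mathbf y$. We bound the factors in terms of
\[
x:=(K+1)t^4r^2\le\frac{16\beta^2}{\alpha\sqrt m}\le16\beta^2,
\]
where we used \eqref{ldcond} and $\alpha\ge m^{-1/2}$.

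\emph{The contrasts of one worker.} For $y\sim N(0,1+\sigma)$, the odd Hermite moments vanish and $\E h_{2j}(y)=\sigma^j(2j-1)!!/\sqrt{(2j)!}$. The numbers $((2j-1)!!)^2/(2j)!$ are the Taylor coefficients of $(1-z)^{-1/2}$. The $K$ contrasts share one value of $\sigma$, so their factor is
\[
\sum_{j\ge0}\binom{K/2+j-1}{j}(\E\sigma^j)^2r^{2j}
\le1+4\alpha'^2\sum_{j\ge2}x^j\le1+C\alpha^2x^2.
\]
Here we used \eqref{sig} and bounded the binomial coefficient by $(K+1)^j$.

\emph{The mean of one worker.} Here $y=\nu+\sqrt{1-\gamma}\,G$ with $G\sim N(0,1)$. The Hermite generating function gives $\sqrt{j!}\,\E h_j(y)=\E(\nu+\mathrm i\sqrt\gamma\,G)^j$, where $\mathrm i^2=-1$. By \eqref{nu}, this vanishes for $j=1,2,3$. For $j\ge4$, the bounds $\E|G|^j\le\sqrt{j!}$ and $\gamma^{j/2}\le\alpha't^j$ give $|\E h_j(y)|\le\alpha'(Ct)^j$. The factor is therefore at most
\[
1+\alpha'^2\sum_{j\ge4}(C\sqrt x)^j\le1+C\alpha^2x^2.
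\]
All the workers together contribute at most $\exp(Cm\alpha^2x^2)\le\exp(C\beta^4)$.

\emph{The master.} By \eqref{ldcond}, $n\gamma^2r^2\le\beta^2$. So its contrasts contribute $(1-\gamma^2r^2)^{-(n-1)/2}\le e^{\beta^2}$. For its mean, the identity above with $\nu=\tau\le\sqrt\gamma$ gives $|\E h_j(y)|\le(4\sqrt\gamma)^j$. This contributes at most $\sum_{j\ge0}(16\gamma r)^j\le1+C\beta$.

Multiplying the factors gives $\Psi\le1+C\beta$. \eop

\noindent{\bf Proof of Corollary \ref{cor3}.}
Fix a small constant $\beta$ for which Theorem \ref{thm4} gives $\Adv_d\le1/100$. Let $\gamma$ be $\beta$ times the square root of the minimum in the statement, and let $\tau=\sqrt{\alpha\gamma}/4$. Then $\|\theta^*\|$ is $0$ under $P_0$ and $\tau/\sqrt n$ under $P_1$. An estimator with error at most $\tau/(3\sqrt n)$ separates the two at the threshold $\tau/(2\sqrt n)$. \eop

\noindent{\bf Proof of Corollary \ref{cor4}.}
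Take $\beta$ as above, $K=n-1$, $\tau=\sqrt\alpha/8$, $\mu=\tau/\sqrt n$ and $\gamma=1-\mu^2$. Then $\tau\le\sqrt{\alpha\gamma}/4$, and \eqref{ldcond} holds when $c\le\beta^2$.

To each observation $z$ of Theorem \ref{thm4}, attach an independent uniform label $y\in\{0,1\}$, and put $x=(2y-1)z$. Under $P_0$, this is a logistic model with $\theta^*=0$ and $\Sigma=I$. Under $P_1$, honest data satisfy $x\mid y\sim N((2y-1)\mu u,\ I-\gamma uu^T)$. The log-odds equal $2\mu\langle u,x\rangle/(1-\gamma)$, so this is a logistic model with
\[
\theta^*=\frac{2u}{\mu},\qquad\Sigma=I-(1-2\mu^2)uu^T,\qquad\|\theta^*\|_\Sigma=2\sqrt2.
\]
The condition number is $1/(2\mu^2)=32n/\alpha$. The vector $\Sigma^{-1/2}x$ is standard Gaussian on $u^\perp$. Its component along $u$ is independent of that part and has the law of $(\pm1+G)/\sqrt2$. So Assumption \ref{as4} holds with absolute constants.

Suppose that $\|\hat\theta-\theta^*\|_\Sigma\le1$. Under $P_0$ this gives $\|\hat\theta\|\le1$. Under $P_1$ it gives $\|\hat\theta\|\ge\|\hat\theta\|_\Sigma\ge2\sqrt2-1$. The threshold $3/2$ separates the two cases.

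Finally, averaging a polynomial of degree at most $d$ in the pairs $(x,y)$ over the labels gives a polynomial of degree at most $d$ in the $z$'s. It has the same two means and no larger variance. Hence $\Adv_d\le1/100$ for the labelled data as well. \eop

\end{document}
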